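# Regularity of the Continuation Method for Model Predictive Control of Unstable Nonlinear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction analysis of the continuation method assumes that the cost of model predictive control (MPC) is strongly convex in the input sequence. We ask which unstable plants allow this at long horizons. We consider smooth time-invariant models with a controllable linearization and horizon-independent stage and terminal costs. For a positive definite stage cost and a terminal cost bounded below, convexity at infinitely many horizons forces the unstable modes to be exactly linear in suitable local state coordinates. For a hyperbolic equilibrium and nondegenerate costs, this structure is necessary and sufficient for a positive definite Hessian along all predictions in a horizon-independent neighborhood. When the structure fails at finite order, we determine the radius of regularity up to constants. For Euler models with a nondegenerate quadratic obstruction, the largest ball of states and input guesses from which the method converges has radius of exact order $\|A^h\|^{-2}$, where $A$ is the linearized model and $h$ is the horizon. No choice of virtual dynamics improves this order.

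## I. INTRODUCTION

Nonlinear MPC is often implemented by tracking the optimal input sequence rather than recomputing it. The continuation method [1] does so by prescribing stable *virtual dynamics* for the gradient of the cost. This requires inverting the Hessian of the cost with respect to the inputs.

Shima, Ito, and Miyano [2] gave matrix inequalities under which the resulting closed loop is contracting. Their standing assumption is that this Hessian is uniformly positive definite everywhere, and they suggest input convex networks as one way to secure it. The plant in their example is already contracting without control. It is therefore natural to ask which *unstable* plants can satisfy the assumption, and how much of the method survives for the others.

This letter answers both questions for long horizons. The answers are governed by one function of the model, a defect $D$, which measures the nonlinearity of the unstable modes that no change of state coordinates removes. Under the assumptions of Section II, we prove the following.

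1. If $D$ does not vanish near the equilibrium, every admissible cost is nonconvex at all sufficiently long horizons.
2. At a hyperbolic equilibrium, $D$ also decides local regularity. With one unstable eigenvalue $\lambda$ and a defect of order $\nu$, positive definiteness is first lost along predictions of amplitude $\asymp|\lambda|^{-h/(\nu-1)}$.
3. If moreover $\nu=2$ and the model is the Euler discretization, the closed loop has radius of attraction $\asymp|\lambda|^{-2h}$ for the usual virtual dynamics, and no other choice gives a larger order.

Section II recalls the method and introduces the defect. Section III states and proves the results for any number of unstable modes. Section IV works out examples.

### A. Related Work

Input convex networks [3] and convex-monotone systems [4] give sufficient conditions for convexity. Studies [5], [6] give conditions under which stationary points of nonconvex problems are optimal or stabilizing. These works do not determine what convexity forces on the plant.

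The closest structural result is [7], which characterizes the models whose entire state prediction is affine in the inputs. We assume only that one scalar function is convex, and we obtain linearity of the unstable modes. The stable modes may remain nonlinear.

The ill-conditioning of single shooting for unstable dynamics is classical, as are its remedies, multiple shooting [8] and prestabilization [9]. In system identification, [10] gives exponential upper bounds on the Lipschitz constants of the cost and its gradient. Such bounds do not decide whether the Hessian loses definiteness, which never happens for a linear plant with a positive definite quadratic cost. We know of no earlier necessary and sufficient condition, or matching bounds, for this loss.

Two tools are borrowed. Constructing a function from sums that vanish over cycles goes back to Livšic [11] and Willems [12]. Lemma 3 is a horizon-uniform sensitivity estimate in the spirit of [13], proved by prestabilization.

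### B. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for induced norms, and $[a;b]$ for concatenation. Primes and the subscripts $x,u,w$ denote derivatives. Derivatives of scalar functions are row vectors. All data are $C^\infty$.

The positive constants $c,C$ may change from line to line. They never depend on the horizon $h$, on the virtual dynamics, or on the parameters $\epsilon,\kappa$ below. We write $\alpha_h\asymp\beta_h$ if $c\beta_h\le\alpha_h\le C\beta_h$ for all large $h$.

## II. PRELIMINARIES

### A. Continuation Method [1], [2]

Consider a plant $\dot x=f(x,u)$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and a prediction model

$$x_{k+1}=F(x_k,u_k),\qquad x_0=x. \tag{1}$$

The Euler model is $F=x+\Delta t\,f$. Put $\xi_k=[x_k;u_k]$ and $U=[u_0;\dots;u_{h-1}]$. The cost, its gradient, and its Hessian are

$$V_h(U,x)=\Phi(x_h)+\sum_{k<h}\ell(\xi_k),\qquad \zeta=\nabla_UV_h,\qquad H_h=\frac{\partial\zeta}{\partial U}. \tag{2}$$

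Imposing the virtual dynamics $\dot z=\eta(z,t)$ on $z=\zeta(U,x)$ gives the closed loop

$$\dot x=f(x,u_0),\qquad \dot U=H_h^{-1}\big(\eta(\zeta,t)-\zeta_xf(x,u_0)\big). \tag{3}$$

Its state is $s=[x;U]$, and it is defined where $H_h$ is invertible. Assumption 1 of [2] reads

$$H_h(U,x)\succeq\lambda_HI\quad\text{for all }U,x\text{ and some }\lambda_H>0. \tag{R}$$

We use the standard adjoint formulas. With

$$p_h=\Phi'(x_h),\qquad p_k=p_{k+1}F_x(\xi_k)+\ell_x(\xi_k), \tag{4}$$

the $k$-th block of $\zeta^\top$ is $\ell_u(\xi_k)+p_{k+1}F_u(\xi_k)$, and

$$v^\top H_hv=\sum_{k<h}(\ell''+p_{k+1}F'')(\xi_k)[\delta\xi_k,\delta\xi_k]+\Phi''(x_h)[\delta x_h,\delta x_h]. \tag{5}$$

Here $\delta x_0=0$, $\delta\xi_k=[\delta x_k;v_k]$, and $\delta x_{k+1}=F'(\xi_k)\delta\xi_k$.

### B. Loops and the Defect

The following assumption holds throughout.

**Assumption 1.** We have $f(0,0)=F(0,0)=0$. The pair $(A,B)=(F_x(0,0),F_u(0,0))$ is controllable, and $A$ has $d\ge1$ eigenvalues of modulus greater than one, counted with multiplicity. ◁

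After a linear change of coordinates, $x=[y;w]$, $A=\operatorname{diag}(A_1,A_2)$, and $B=[B_1;B_2]$, where $A_1$ carries these $d$ eigenvalues. Let $\pi x=y$ and $\Lambda_h=\|A_1^h\|$, so that $\Lambda_h\asymp\|A^h\|$. Fix $a>1$ below the moduli of all eigenvalues of $A_1$. Then

$$\|A_1^{-k}\|\le Ca^{-k},\qquad \|A^k\|\le Ca^{k-h}\Lambda_h\qquad(0\le k\le h). \tag{6}$$

Let $X_N(W,x)$ be the state reached from $x$ under $W=[u_0;\dots;u_{N-1}]$, and let $X_N(W)=X_N(W,0)$. Primes on $X_N$ refer to $W$. Define

$$\Gamma_NW=\pi X_N'(0)W=\sum_{k<N}A_1^{N-1-k}B_1u_k .$$

**Definition 1.** A sequence $W$ is a *loop* if $X_N(W)=0$. A *linear factor* is a smooth $\mathbb R^d$-valued map $\psi$ with $\psi(0)=0$, $\psi'(0)=\pi$, and

$$\psi(F(x,u))=A_1\psi(x)+B_1u. \tag{7}$$

It is *local* if (7) holds near the origin, and *global* if (7) holds for all $x,u$. ◁

In the local coordinates $[\psi(x);w]$, the model is thus hierarchical: a linear unstable system drives the remaining states. No feedback or input transformation is allowed in (7).

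By controllability and the implicit function theorem, there are smooth maps $\sigma,\tau$, defined near $x=0$ and vanishing there, with $X_n(\sigma(x))=x$ and $X_n(\tau(x),x)=0$. Fix such maps and define the *defect* $D$ by

$$\varphi(x)=\Gamma_n\sigma(x),\qquad D(x,u)=\varphi(F(x,u))-A_1\varphi(x)-B_1u. \tag{8}$$

We have $\varphi'(0)=\pi$, hence $D(0)=0$ and $D'(0)=0$. Iterating (7) along $\sigma(x)$ shows that any local linear factor equals $\varphi$. Hence **a local linear factor exists if and only if $D$ vanishes near the origin.**

For small $\xi=[x;u]$ and $x^+=F(x,u)$, the sequences

$$W_1(\xi)=[\sigma(x);u;\tau(x^+)],\qquad W_2(\xi)=[0;\sigma(x^+);\tau(x^+)]$$

are loops of length $2n+1$. Substitution gives

$$A_1^nD(\xi)=\Gamma_{2n+1}\big(W_2(\xi)-W_1(\xi)\big). \tag{9}$$

### C. Problem Settings

The functions $\ell$ and $\Phi$ are fixed while $h$ varies. The global result uses Assumption 2, and the local results use Assumption 3.

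**Assumption 2.** We have $\ell\ge0=\ell(0)$, and $\inf\{\ell(x,u):|x|\ge r\}>0$ for every $r>0$. The function $\Phi$ is bounded below. ◁

**Assumption 3.** The matrix $A$ has no eigenvalue on the unit circle. Moreover, $\ell'(0)=0$, $\ell''(0)\succ0$, $\Phi'(0)=0$, and $\Phi''(0)\succeq0$. ◁

The *amplitude* of $s$ is $|s|_h=\max\{|\xi_0|,\dots,|\xi_{h-1}|,|x_h|\}$. We study two radii:

- The *radius of regularity* is $r_h=\inf\{|s|_h:H_h(s)\not\succ0\}$.
- The *radius of attraction* $R_h$ is the supremum of all $R\ge0$ such that every $s(0)$ with $|s(0)|<R$ gives a solution of (3) that exists for $t\ge0$ and tends to zero.

The amplitude bounds the whole prediction. A small $r_h$ therefore cannot be attributed to a prediction that leaves the vicinity of the equilibrium.

## III. MAIN RESULT

Subsection A treats the global condition (R), and Subsection B treats the two radii. Subsections C–E contain the proofs.

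### A. Plants That Admit Global Regularity

**Theorem 1.** Let Assumption 1 hold.

(i) Suppose Assumption 2 holds and $V_h(\cdot,0)$ is convex for infinitely many $h$. Then $F$ has a local linear factor. If every state can be reached from the origin and steered back to it, then $F$ has a global linear factor.

(ii) Conversely, suppose a diffeomorphism of $\mathbb R^n$ fixing the origin brings $F$ to the form
$$y^+=A_1y+B_1u,\qquad w^+=g(y,w,u),$$
where $g'$ and $g''$ are bounded and $\sup\|g_w\|<1$. Then there are costs satisfying Assumption 2 for which (R) holds at every horizon with $\lambda_H=1$.

Without a local linear factor, each cost satisfying Assumption 2 therefore meets (R) for at most finitely many horizons. This applies to every smooth model, including input convex networks.

**Remark 1.** Part (i) covers strictly dissipative economic MPC. Replacing $\ell$ by $\ell-\ell(0)+S(x)-S(F(x,u))$ and $\Phi$ by $\Phi+S$ changes $V_h(\cdot,0)$ by a constant. It suffices that the new costs satisfy Assumption 2 for some continuous $S$, since the proof uses only continuity of the costs. ◁

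### B. Radii of Regularity and Attraction

Let $D_\nu$ be the homogeneous Taylor term of $D$ of degree $\nu$, and let $E_\nu\subseteq\mathbb R^d$ be the span of its values. Define

$$G_\nu(h)=\max_{y\in E_\nu,\ |y|\le1}|A_1^hy|,\qquad \rho_h=\Big(\sup_{\nu\ge2}G_\nu(h)^{1/(\nu-1)}\Big)^{-1}. \tag{10}$$

**Theorem 2.** Let Assumptions 1 and 3 hold.

(i) If $F$ has a local linear factor, then $\inf_hr_h>0$. Otherwise $r_h\to0$.

(ii) If some $D_\nu$ is nonzero, then $r_h\asymp\rho_h$.

The costs affect only the constants. For analytic $F$ we may take $\sigma$ analytic, and then (ii) covers every model without a local linear factor. If $A_1=\lambda$ is a scalar and $\nu$ is the lowest degree in $D$, then $\rho_h=|\lambda|^{-h/(\nu-1)}$.

**Theorem 3.** Let Assumptions 1 and 3 hold, and suppose $G_2(h)\asymp\Lambda_h$.

(i) For every large $h$, there is a state $x$ with $|x|\le C\Lambda_h^{-2}$ such that $H_h(0,x)$ has a negative eigenvalue. For every $\eta$, no solution of (3) starting sufficiently near $[x;0]$ tends to zero.

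(ii) If also $F$ is the Euler model and $z^\top\eta(z,t)\le-\gamma|z|^2$ for some $\gamma>0$, then
$$R_h\asymp\Lambda_h^{-2}.$$

The condition $G_2(h)\asymp\Lambda_h$ holds whenever $E_2,A_1E_2,\dots,A_1^{d-1}E_2$ span $\mathbb R^d$. For $d=1$, it says that $D''(0)\ne0$. The condition on $\eta$ covers both the linear and the cubic virtual dynamics in [2].

**Remark 2.** The region of attraction is thin in the variables $(x,U)$. The proof shows that, in the variables $(x,z)$ on the branch through the origin, it contains a ball of horizon-independent radius. Theorem 3 thus limits cold starts and sudden state disturbances. It does not prevent an accurately initialized, undisturbed run. ◁

### C. Proof of Theorem 1

*Part (i).* We first show that every loop $W$, of any length $N$ and any size, satisfies $\Gamma_NW=0$.

Let $\ell_W$ be the accumulated stage cost of $W$. For $\theta\in(0,1)$, start at the origin and apply $\theta W$ followed by zeros. Denote the resulting trajectory by $\xi_k^\theta$. For infinitely many $h$, convexity between $0$ and $[W;0]$ gives

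$$\sum_{k<h}\ell(\xi_k^\theta)+\Phi(x_h^\theta)\le\theta\ell_W+\Phi(0).$$

Since $\Phi$ is bounded below, the series converges, so $x_k^\theta\to0$ as $k\to\infty$. Passing to the limit in $h$ yields $\sum_k\ell(\xi_k^\theta)\le\theta\ell_W$. By Assumption 2,

$$\sup_k|x_k^\theta|\to0\qquad(\theta\to0). \tag{11}$$

Choose $b\in(1,a)$ and norms, used in this paragraph only, such that $|A_1y|\ge a|y|$ and $|A_2w|\le b|w|$. Fix $\kappa>0$. On the cone $|y|\ge\kappa|w|$, the nonlinear part of $F(\cdot,0)$ is $O(|y|^2)$. Hence, on this cone and near the origin,

$$|y^+|\ge\tfrac{a+b}{2}|y|\ge\kappa|w^+|.$$

Every nonzero unforced trajectory starting there must leave the neighborhood. By (11), $x_N^\theta$ is therefore zero or outside the cone for small $\theta$. Since $\kappa$ is arbitrary and $x_N^\theta=O(\theta)$, we obtain $\pi x_N^\theta=o(\theta)$.

On the other hand, $\pi x_N^\theta=\theta\Gamma_NW+O(\theta^2)$. Thus $\Gamma_NW=0$, and (9) gives $D=0$ near the origin.

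For the global claim, take any $x$ and sequences $W,Z$ with $X_N(W)=x$ and $X_M(Z,x)=0$. Since $[W;Z]$ is a loop, $A_1^M\Gamma_NW+\Gamma_MZ=0$. Hence $\psi(x)=\Gamma_NW$ does not depend on the choice of $W$. Appending $u$ to $W$ proves (7). Finally, $\psi=\varphi$ near the origin, so for $\tilde x$ near $x$,

$$\psi(\tilde x)=A_1^{-M}\big(\varphi(X_M(Z,\tilde x))-\Gamma_MZ\big).$$

Thus $\psi$ is smooth.

*Part (ii).* Work in the new coordinates and take

$$\ell=|y|^2+|u|^2+\kappa\big(\sqrt{1+|w|^2}-1\big),\qquad\Phi=0.$$

By (4), the $w$-component of $p_k$ has norm at most $\kappa/(1-\sup\|g_w\|)$. Only this component multiplies a nonzero second derivative of the model in (5). The bounds on $g'$ and $g_w$ also give $\sum_k|\delta w_k|^2\le C\sum_k(|\delta y_k|^2+|v_k|^2)$. The last term of $\ell$ is convex, so

$$v^\top H_hv\ge(2-C\kappa)\sum_{k<h}\big(|\delta y_k|^2+|v_k|^2\big).$$

A small $\kappa>0$ completes the proof. ∎

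### D. Proof of Theorem 2

The first lemma shows that a small amplified defect implies regularity. Put

$$\Theta_h(\epsilon)=\epsilon\sup_{|\xi|\le\epsilon}\|A_1^hD''(\xi)\|.$$

**Lemma 1.** Under Assumptions 1 and 3, there are $c,C>0$ such that $|s|_h\le\epsilon\le c$ and $\Theta_h(\epsilon)\le c$ imply

$$H_h(s)\succeq cI,\qquad|\zeta(s)|\le C\Lambda_h\epsilon .$$

*Proof.* Use the state coordinates $[\varphi(x);w]$. They are tangent to the identity and preserve $\zeta$, $H_h$, and Assumption 3. The model becomes $Ax+Bu+\mathcal N(\xi)$, where the first $d$ components of $\mathcal N$ are $D$ expressed in the new coordinates.

Write $\Theta=\Theta_h(\epsilon)$. Since $D'(0)=0$, we have $\|A_1^hD'(\xi)\|\le\Theta$ for $|\xi|\le\epsilon$. Now use the chain rule, the factorization $A_1^i=A_1^{i-h}A_1^h$, and the Schur stability of $A_2$. At each point of the prediction, they give

$$\sum_{i=0}^h\|A^i\mathcal N'\|\le C(\Theta+\epsilon),\qquad \epsilon\sum_{i=0}^h\|A^i\mathcal N''\|\le C(\Theta+\epsilon). \tag{12}$$

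By (4), $p_k=\sum_{i=k}^he_iA^{i-k}$, where

$$e_h=\Phi'(x_h),\qquad e_k=\ell_x(\xi_k)+p_{k+1}\mathcal N_x(\xi_k).$$

Let $\bar e=\max_k|e_k|$. The first bound in (12) gives $\bar e\le C\epsilon+C(\Theta+\epsilon)\bar e$. Hence $\bar e\le C\epsilon$ when $\Theta+\epsilon$ is small. The second bound then gives $\|p_{k+1}\mathcal N''(\xi_k)\|\le C(\Theta+\epsilon)$.

Also, $\Phi''(x_h)\succeq-C\epsilon I$ and $|\delta x_h|\le C|\delta\xi_{h-1}|$. The terms containing $\ell''$ therefore dominate (5), and $v^\top H_hv\ge c\sum_k|\delta\xi_k|^2\ge c|v|^2$.

Finally, (6) bounds the $k$-th block of $\zeta$ by $C\epsilon a^{-k}\Lambda_h$. Summing over $k$ proves the second claim. ∎

For the converse, we perturb only the beginning of the prediction. Fix $N$, and let $W$ consist of the first $N$ inputs of $U$. Then $V_h=\sum_{k<N}\ell(\xi_k)+T(X_N(W,x))$, where the remaining cost $T$ satisfies $T'(x_N)=p_N$. For $v\in\ker X_N'(W,x)$, the term containing $T''$ drops out of the second derivative. Extending $v$ by zeros, we obtain for bounded $(W,x)$

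$$v^\top H_hv\le C|v|^2+p_NX_N''(W,x)[v,v]. \tag{13}$$

**Lemma 2.** Under Assumptions 1 and 3, there are $c,C>0$ such that the following holds for all large $h$ and all $\epsilon\le c$. If $H_h(s)\succeq0$ whenever $|s|_h\le\epsilon$, then

$$\sup_{|\xi|\le c\epsilon}|A_1^hD(\xi)|\le C\epsilon .$$

*Proof.* We test (13) on a loop, followed by a long rest at the origin and a short final excursion.

*Step 1: the excursion.* For an input sequence $Y$ of length $M$, write

$$q(Y)=\frac{\partial V_M}{\partial x}(Y,0)=[q_1(Y)\ \ q_2(Y)],$$

partitioned like $[y;w]$. Then $q(0)=0$. We claim that $q_1$ is a submersion at $0$ if $M$ is large.

The Hessian of $V_M$ in $(Y,x)$ at the origin is the quadratic cost $Q_M(Y,x)$ of the linear model $(A,B)$ with weights $\ell''(0)$ and $\Phi''(0)$. If the claim fails, the cross term of $Q_M$ vanishes identically in $Y$ for some unit vector $x=[y;0]$. Then, for every $Y$,

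$$Q_M(Y,x)\ge Q_M(0,x)\ge c|A_1^{M-1}y|^2\ge ca^{2M}.$$

However, a deadbeat input gives $Q_M(Y,x)\le C$ for all $M\ge n$. This proves the claim.

Fix such an $M$. Every row vector $e$ with $|e|\le c\epsilon$ then equals $q_1(Y)$ for some $Y$ whose prediction from the origin has amplitude at most $\epsilon$.

*Step 2: the loop.* Put $N=3n+1$, $X=X_N$, and $L=h-N-M$. Let $W=[W_0;0]$ consist of a loop $W_0$ of length $2n+1$, with $|W_0|\le c\epsilon$, followed by $n$ zero inputs. Starting at the origin, apply $W$, then $L$ zero inputs, and then $Y$.

This prediction has amplitude at most $\epsilon$, and $p_N=[eA_1^L\ \ q_2(Y)A_2^L]$. The second block is bounded, while $e$ ranges over a ball of radius $c\epsilon$. Hence (13) and $H_h\succeq0$ give $|A_1^L\pi X''(W)[v,v]|\le C|v|^2/\epsilon$ on $\ker X'(W)$. Since $h-L$ is fixed, polarization yields

$$|A_1^h\pi X''(W)[v,\tilde v]|\le C|v||\tilde v|/\epsilon\qquad\big(v,\tilde v\in\ker X'(W)\big). \tag{14}$$

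If $v=[v_0;0]$ with $X_{2n+1}'(W_0)v_0=0$, then (14) holds for *every* $\tilde v$. Indeed, the derivative of $X$ with respect to its last $n$ inputs at $W$ is the controllability matrix. Thus $\tilde v$ is the sum of a kernel vector and a vector $\hat v$ supported on those inputs, both of norm at most $C|\tilde v|$. Differentiating $X([W_0;Z])=X_n(Z,X_{2n+1}(W_0))$ shows that $X''(W)[v,\hat v]=0$.

*Step 3: integration.* For $|\xi|\le c\epsilon$ and $i\in\{1,2\}$, let $W(t)=[W_i(t\xi);0]$, $0\le t\le1$. This is a curve of loops with $W(0)=0$ and $|\dot W|\le C\epsilon$. Its velocity has the special form just considered. Integrating (14) with $v=\dot W$ gives

$$\|A_1^h(\pi X'(W(t))-\Gamma_N)\|\le C.$$

Applying this operator to $\dot W(t)\in\ker X'(W(t))$ gives $|A_1^h\Gamma_N\dot W(t)|\le C\epsilon$. A second integration yields $|A_1^{h+n}\Gamma_{2n+1}W_i(\xi)|\le C\epsilon$. The lemma follows from (9). ∎

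We now prove Theorem 2.

*Part (i).* If $D$ vanishes near the origin, Lemma 1 applies with one $\epsilon$ for all $h$. Otherwise, for each small $\epsilon$, some $|\xi|\le c\epsilon$ has $D(\xi)\ne0$. Then $|A_1^hD(\xi)|\to\infty$, and Lemma 2 gives $r_h\le\epsilon$ for all large $h$.

*Part (ii).* Some $G_\nu(h)$ is at least $ca^h$, so $\rho_h$ decays exponentially. Fix an integer $J\ge2$ with $\Lambda_h\rho_h^J\to0$. For $\nu>J$, we have $G_\nu(h)^{1/(\nu-1)}\le\Lambda_h^{1/J}=o(1/\rho_h)$. For large $h$, the supremum in (10) is therefore attained at some $\nu\le J$.

Taylor's formula gives

$$\Theta_h(\epsilon)\le C\sum_{\nu=2}^JG_\nu(h)\epsilon^{\nu-1}+C\Lambda_h\epsilon^J.$$

At $\epsilon=\kappa\rho_h$ with $\kappa\le1$, this is at most $C\kappa+o(1)$. For a small fixed $\kappa$, Lemma 1 proves $r_h\ge\kappa\rho_h$.

Next let $\kappa\ge1$, and suppose $H_h\succeq0$ up to amplitude $\epsilon=\kappa\rho_h$. For a unit vector $\xi$, Lemma 2 bounds the polynomial

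$$t\mapsto\sum_{\nu=2}^J(c\epsilon t)^\nu A_1^hD_\nu(\xi)$$

on $[0,1]$ by $C\epsilon+C\Lambda_h\epsilon^{J+1}$. Its coefficients obey a bound of the same form. Finitely many values $D_\nu(\xi)$ span $E_\nu$, so

$$G_\nu(h)\epsilon^{\nu-1}\le C+C\Lambda_h\epsilon^J\qquad(2\le\nu\le J).$$

At the maximizing $\nu$, this gives $\kappa\le C+C\kappa^J\Lambda_h\rho_h^J$. For a sufficiently large fixed $\kappa$, the inequality fails for all large $h$. Hence $r_h\le\kappa\rho_h$. ∎

### E. Proof of Theorem 3

Let $K_h$ be the first feedback gain of the linear quadratic problem $Q_h$. For a controllable pair, a positive definite stage weight, and a positive semidefinite terminal weight, $K_h$ converges to a gain $K$ with $A+BK$ Schur stable [14].

**Lemma 3.** Under Assumptions 1 and 3, there are $c_1,c_2>0$, independent of $h$, and a smooth map $\mathcal U(x,z)$ on $|x|+|z|<c_1$ with $\mathcal U(0,0)=0$. At $U=\mathcal U(x,z)$,

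$$\zeta=z,\qquad H_h\succ0,\qquad|u_0-K_hx|\le C(|z|+|x|^2).$$

Any solution $U$ of $\zeta(U,x)=z$ with $\sum_k|\xi_k|^2\le c_2$ equals $\mathcal U(x,z)$.

*Proof.* Substitute $u_k=Kx_k+\tilde u_k$. For fixed $x$, the map $\tilde U\mapsto U$ is a triangular diffeomorphism. The state sequence is the fixed point of

$$(x_k)_{k\le h}\mapsto\big(x,(F(x_k,Kx_k+\tilde u_k))_{k<h}\big).$$

Measure sequences by the root sum of squares of a Lyapunov norm for $A+BK$. On a ball of horizon-independent radius, this map is a uniform contraction. Its derivatives up to order three are bounded uniformly in $h$, because this norm dominates the maximum norm.

The prediction, as a function of $(\tilde U,x)$, inherits such derivative bounds. Since $\ell'(0)=0$, so does

$$\mathcal V(\tilde U,x,z)=V_h(U,x)-z^\top U.$$

At the origin, its gradient in $\tilde U$ vanishes, and its second variation is at least $c\sum_k|\delta\xi_k|^2\ge c|\delta\tilde U|^2$. The implicit function theorem therefore applies with uniform constants. For $|x|+|z|<c_1$, it gives a unique critical point in a fixed ball of $\tilde U$. This point has a positive definite Hessian and uniformly bounded first and second derivatives in $(x,z)$.

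Critical points and the inertia of their Hessians are preserved by $\tilde U\mapsto U$. Thus $\zeta=z$ and $H_h\succ0$. The uniqueness claim follows from $|\tilde U|^2\le C\sum_k|\xi_k|^2$. The derivative of $u_0$ with respect to $x$ at the origin is $K_h$, which gives the estimate. ∎

Both parts of Theorem 3 use the following estimates. Let $\lambda$ be the spectral radius of $A$, so that $\Lambda_h\ge\lambda^h$. Fix $\mu\in(\lambda,\lambda^{4/3})$ and a norm in which $\|F_x\|\le\mu$ near the origin. If $|s|=O(\Lambda_h^{-2})$, then $\mu^h|s|\to0$. For large $h$, induction and variation of constants give, for $j\le k\le h$,

$$\begin{gathered}|x_k|\le C\mu^k|s|,\qquad\Big|x_k-A^kx-\sum_{i<k}A^{k-1-i}Bu_i\Big|\le C\mu^{2k}|s|^2,\\ \|F_x(\xi_{k-1})\cdots F_x(\xi_j)-A^{k-j}\|\le C\mu^{2k}|s|.\end{gathered} \tag{15}$$

*Part (i).* Put $N=2n+1$, $X=X_N$, and $v_i=W_i'(0)\xi\in\ker X'(0)$. Differentiating $X(W_i(t\xi))=0$ and (9) twice at $t=0$ gives

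$$2A_1^nD_2(\xi)=\pi X''(0)[v_1,v_1]-\pi X''(0)[v_2,v_2].$$

Since $G_2(h)\asymp\Lambda_h$, for each large $h$ there is $v\in\ker X'(0)$ with $|v|\le C$ such that $\omega=X''(0)[v,v]$ satisfies $|A_1^h\pi\omega|\ge c\Lambda_h$. Let $\bar\omega=[\pi\omega;0]$ and choose

$$U=0,\qquad x=-\kappa\Lambda_h^{-2}[A_1^{-N}\pi\omega;0].$$

Expanding (4) and using (15), we obtain

$$p_N=-\kappa\Lambda_h^{-2}\bar\omega^\top P+O(\mu^{3h}|x|^2),$$

$$P=\sum_{k<h-N}(A^k)^\top\ell_{xx}(0)A^k+(A^{h-N})^\top\Phi''(0)A^{h-N}.$$

For fixed $\kappa$, the remainder tends to zero because $\mu^3<\lambda^4$. By (6), Assumption 3, and the choice of $v$,

$$\|P\|\le C\Lambda_h^2,\qquad\bar\omega^\top P\bar\omega\ge c\Lambda_h^2,\qquad|\bar\omega^\top P(\omega-\bar\omega)|\le C\Lambda_h.$$

Thus $|p_N|\le C\kappa+o(1)$ and $p_N\omega\le-c\kappa+o(1)$.

Since $X'(0)$ is surjective, there is $\tilde v=v+O(|x|)$ in $\ker X'(0,x)$. Then (13) gives

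$$\tilde v^\top H_h(0,x)\tilde v\le C-c\kappa+o(1).$$

For a large fixed $\kappa$, this is negative for all large $h$.

The negative eigenvalue persists near $[x;0]$. Along any solution of (3), the symmetric matrix $H_h$ is continuous and invertible, so its inertia is constant. Since $H_h(0,0)\succ0$, a solution starting with a negative eigenvalue cannot tend to zero.

*Part (ii).* Part (i) gives the upper bound. For the lower bound, let $|s(0)|\le\kappa\Lambda_h^{-2}$ with $\kappa$ small. By (6), (15), and $\mu^2<\lambda^3$, the amplitude of $s(0)$ is at most $\epsilon=C\kappa/\Lambda_h$.

Hence $\Theta_h(\epsilon)\le C\kappa$, and Lemma 1 gives $|z(0)|\le C\kappa$. Moreover, $\sum_k|\xi_k|^2\le h\epsilon^2\to0$. Lemma 3 therefore shows that $U(0)=\mathcal U(x(0),z(0))$.

On this branch, (3) is equivalent to

$$\dot z=\eta(z,t),\qquad\dot x=\frac{A+BK_h-I}{\Delta t}\,x+O(|z|+|x|^2),$$

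with a remainder uniform in $h$. The norm $|z(t)|$ decreases to zero. The matrix $A+BK-I$ is Hurwitz because $A+BK$ is Schur stable. Since $K_h\to K$, one positive definite quadratic form $\mathcal L(x)$ satisfies $\dot{\mathcal L}\le-c\mathcal L+C|z|^2$ on a fixed neighborhood, for all large $h$.

For a small fixed $\kappa$, the solution therefore stays in the domain of Lemma 3 and tends to zero. Hence $R_h\ge\kappa\Lambda_h^{-2}$. ∎

## IV. NUMERICAL VERIFICATION

All values below follow from closed-form expressions. No simulation is used.

### A. Inverted Pendulum

Consider a pendulum held at an angle $\bar\vartheta\in[0,\pi/2)$ from the upright position:

$$\ddot\vartheta=\sin(\bar\vartheta+\vartheta)-\sin\bar\vartheta+u.$$

Its Euler model with $0<\Delta t<1$ is hyperbolic and has one unstable eigenvalue, $\lambda=1+\Delta t\sqrt{\cos\bar\vartheta}$. The map $X_2(W)$ is linear, so (8) gives

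$$\varphi=\sqrt{\cos\bar\vartheta}\,\vartheta+\dot\vartheta,\qquad D=\Delta t\big(\sin(\bar\vartheta+\vartheta)-\sin\bar\vartheta-\vartheta\cos\bar\vartheta\big).$$

Although the plant is feedback linearizable, every cost satisfying Assumption 2 violates (R) at all large horizons. For costs satisfying Assumption 3, the upright position has a cubic defect, and $r_h\asymp\lambda^{-h/2}$. A tilted position has a quadratic defect. There $r_h\asymp\lambda^{-h}$, and $R_h\asymp\lambda^{-2h}$ for $\eta=-\gamma z$ with any gain $\gamma>0$.

### B. Failure at Horizon Ten

Take $F=2x+x^2+u$, $\ell=(x^2+u^2)/2$, $\Phi=x^2/2$, and $h=10$. Let $U=0$ and $x=-10^{-5}$. Then $1+x_k=(1+x)^{2^k}$, so every predicted state has modulus below $0.011$. By (4),

$$p_2=\sum_{k=2}^{10}2^{k-2}(1+x)^{2^k-4}x_k\le-0.98\cdot10^{-5}\sum_{k=2}^{10}4^{k-1}<-3.4.$$

The variation $v=(1,-2-2x_1,0,\dots,0)$ has $\delta x_1=1$ and $\delta x_k=0$ for $k\ge2$. Thus (5) gives $v^\top H_{10}v\le6+2p_2<-0.8$. After a state disturbance of size $10^{-5}$, the closed loop (3) cannot return to the equilibrium under any virtual dynamics.

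### C. A Mode on the Unit Circle

Take $F=x+x^2+u$, the same $\ell$, and $\Phi=0$. Equation (4) becomes

$$1+2p_k=(1+2x_k)(1+2p_{k+1}).$$

These quantities are nonnegative at amplitudes up to $1/2$, so (5) gives $H_h\succeq I$ there for every $h$. Yet no $\psi$ with $\psi(0)=0$ satisfies $\psi(F(x,u))=\psi(x)+u$ near the origin, since setting $x=0$ forces $\psi$ to be the identity. The necessity of linearity in Theorem 2 therefore does not extend to modes on the unit circle.

## V. CONCLUSION

For a time-invariant model with a controllable linearization and fixed costs satisfying Assumption 2, the convexity used in the contraction analysis of the continuation method can persist at long horizons only if the unstable modes are locally linear in suitable coordinates. At a hyperbolic equilibrium with nondegenerate costs, a defect of finite order determines the radius of regularity up to constants. For Euler models with a nondegenerate quadratic defect, we also determined the radius of attraction. Modes on the unit circle, time-varying problems, and costs redesigned for each horizon remain open.
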